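# A Critical Attenuation Level for Approximate Stackelberg-Nash-Saddle Equilibria in a Class of Hierarchical Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-leader-multi-followers differential game with disturbance is considered, in which the leader commits to a stationary state feedback. It is asked whether one feedback can be optimal, or nearly optimal, from all initial states at once. The followers are identical, fully actuated and respond symmetrically. The disturbance has full rank, and one input of the leader is a toll that enters only the costs.

A sharp answer is obtained for linear-quadratic games with a Hurwitz drift matrix $A$, isotropic input matrices and input weights, and a leader who steers weakly and weights the state and the followers' effort heavily enough. There is an explicit attenuation level $\gamma_c$, independent of $A$ and of the state weights, such that the following holds on an interval $(\gamma_1,\infty)$ containing $\gamma_c$. The leader's value is given by a Riccati equation and is attained from each single initial state. If $A\ne A^T$, no feedback attains it on a whole ball, and feedbacks that are $\varepsilon$-optimal on a ball exist for every $\varepsilon>0$ if and only if $\gamma>\gamma_c$.

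Both directions rest on theorems for nonlinear systems. These assume a smooth stabilizing solution of a reduced Hamilton-Jacobi equation, sign conditions on a matrix pencil and, for existence, a margin in the toll.

## I. Introduction

In many control systems an authority announces a rule, several agents optimize against it, and all of them face uncertainty. Satouri, Kebriaei, Razminia and Yazdanpanah [1] model this by a differential game in which the followers play Nash, the leader moves first, and every player guards against a disturbance with attenuation level $\gamma$. They seek a Stackelberg-Nash-saddle equilibrium by adaptive dynamic programming, which produces one feedback for a whole region of states.

In [1] a follower's value $V_i(x,\nu)$ is differentiated with the leader's action $\nu$ held fixed. The feedback $\nu(x)$, a fixed point of a Nemytskii operator, is substituted afterwards. The resulting costate field need not be a gradient, whereas the costate of a follower who optimizes against the announced feedback is one. This suggests the question studied here. *If the costate field that the leader prefers is not a gradient, can one announced feedback still deliver its benefit from every initial state, and what role does $\gamma$ play?*

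The dependence of Stackelberg strategies on the initial data is classical [2]. Memoryless strategies for a given initial state are treated by the maximum principle in [3], [4]. In [5] the cost of linear feedbacks is averaged over the initial state. A class in which the global and the stagewise solutions coincide is given in [6]. The closest recent work [7] exhibits time inconsistency under a gain bound, and then replaces optimality by an equilibrium among the leader's successive selves.

Another line of work enlarges the leader's information. Team-optimal incentives are constructed in [8] and, under an $H_\infty$ constraint, in [9]. For path-dependent strategies, the follower's value and its sensitivity become variables of the leader [10], [11], [12]. That idea is borrowed below, but a stationary feedback must also satisfy an integrability constraint. To my knowledge, it has not been determined when the loss caused by this constraint can be made arbitrarily small.

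For the class of Section II, the contributions are as follows.

- Under a negativity condition on a matrix pencil and a margin in the toll, oscillating feedbacks approach a Hamilton-Jacobi lower bound uniformly on compact sets (Theorem 8). The construction is related to Alberti's theorem on gradients [13] and to Gromov's corrugations [14].
- Under a positivity condition, a nonzero curl of the preferred costate keeps every continuous feedback a fixed distance from that bound (Theorem 9). The proof uses compensated compactness [15].
- For the linear-quadratic class described in the abstract, all hypotheses are verified and the two regimes meet at an explicit level (Theorem 10).

Section II formulates the problem and Section III gives definitions. Section IV contains the main results, Section V solves an example, and Section VI concludes.

## II. System Model and Problem Formulation

Consider the system on $\mathbb R^n$

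$$\dot x=f(x)+g(x)\sum_{j=1}^Nu_j+p(x)\nu+h(x)\omega. \tag{1}$$

Follower $i$ chooses $u_i$, and $\omega$ is the disturbance. The leader chooses a steering input $\nu$ and a scalar *toll* $\tau$. The running costs of follower $i$ and of the leader are

$$l_i=Q(x)+u_i^TRu_i+\nu^TS\nu+\tau^2-\gamma^2|\omega|^2,$$

$$l_0=Q_0(x)+\sum_ju_j^TR_0u_j+\nu^TS_0\nu+s\tau^2-\gamma^2|\omega|^2,$$

with constant weights $R,R_0,S>0$, $s>0$ and $S_0>sS$. This is the model of [1] with identical followers, no cross weights among them, and a zero column in the leader's input matrix. Put

$$G=gR^{-1}g^T,\qquad D=\gamma^{-2}hh^T,\qquad K=(2N-1)G-D,$$

$$G_0=NgR^{-1}R_0R^{-1}g^T,\qquad P=p(S_0-sS)^{-1}p^T,$$

$$M_0=G_0+sK-s^2P,\qquad M_1=NG-sP,\qquad M_2=D-P.$$

The letters $c,C$ denote positive constants that may change between lines. The following is assumed throughout.

**(A1)** The data are smooth, $f$ is globally Lipschitz with $f(0)=0$, and $g,p,h$ are bounded. Moreover $c|x|^2\le Q,Q_0\le C|x|^2$, and each of $D$, $G-D$, $M_0$ is at least $cI$.

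Suppose the followers share a value function $V$, and write $\lambda=\nabla V/2$. The stationarity conditions give $u_i=-R^{-1}g^T\lambda$ and the worst-case disturbance $\gamma^{-2}h^T\lambda$. The coupled Hamilton-Jacobi equations then reduce to $H=0$, where

$$H(x,\lambda,\nu,\tau)=Q+\nu^TS\nu+\tau^2+2\lambda\cdot(f+p\nu)-\lambda^TK\lambda. \tag{2}$$

For $N\ge2$, the symmetric response is part of the model. For $N=1$ it is no restriction.

## III. Preliminary Definitions

**Definition 1 (Policy and response).** A *policy* is a continuous map $\pi=(\nu,\tau)$ on $\mathbb R^n$ with $\pi(0)=0$. Its *response* is the value function associated with (2):

$$V(x)=\inf\int_0^\infty\big(Q+\nu^TS\nu+\tau^2+v^TK^{-1}v\big)\,dt. \tag{3}$$

The infimum is over paths with $y(0)=x$ and $\dot y=f+p\nu+v$, all functions being evaluated at $y(t)$.

**Definition 2 (Value, equilibrium and regret).** A *closed-loop trajectory* is a solution of (1) under $\pi$ with $\omega\in L^2_{\rm loc}$ and $u_j=-R^{-1}g^T\lambda(t)$. Here $2\lambda(t)$ is a measurable selection of the Clarke gradient $\partial V(x(t))$. Set

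$$J_\pi(x)=\sup\int_0^Tl_0\,dt,\qquad J^*(x)=\inf_\pi J_\pi(x),$$

where the supremum is over $T\ge0$ and closed-loop trajectories from $x$. A policy is a *Stackelberg-Nash-saddle equilibrium on* $\Omega$ if $J_\pi=J^*$ on $\Omega$. When $J^*$ is finite, the *regret* of a compact set $\Omega$ is

$$\mathcal R(\Omega)=\inf_\pi\sup_\Omega\,(J_\pi-J^*).$$

Thus $\mathcal R(\Omega)=0$ means that $\varepsilon$-equilibria exist on $\Omega$ for every $\varepsilon>0$. All policies constructed below have $C^1$ responses. The results therefore also hold if only such policies are admitted.

**Lemma 3 (Terpstra [16]; see [17, Sec. 5.3]).** Let $\mathcal B$ be a quadratic form on $\mathbb R^n\times\mathbb R^n$ that is nonnegative on linearly dependent pairs. Then there is a skew-symmetric matrix $Z$ such that $\mathcal B(a,b)+a^TZb\ge0$ for all $a,b$.

## IV. Main Results

### A. Level 2: The Followers and the Disturbance

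**Lemma 4.** The response $V$ is locally Lipschitz, and $H(x,\lambda,\pi(x))\ge0$ whenever $2\lambda\in\partial V(x)$. Every nonnegative $C^1$ solution $V_1$ of $H(x,\nabla V_1/2,\pi(x))=0$ with $V_1(0)=0$ equals $V$.

*Proof:* Clearly $V(0)=0$. Concatenation with unit-speed segments shows that $V$ is finite and locally Lipschitz. At a point of differentiability, use short segments of arbitrary velocity and minimize over the velocity. This gives $H\ge0$. The inequality extends to $\partial V$ because $H$ is continuous, and concave in $\lambda$.

The integrand of (3) is at least $-\frac d{dt}V_1(y)$, with equality for $v=-K\nabla V_1/2$. A path of finite cost has $\liminf|y(t)|=0$, so $V\ge V_1$. A solution with $v=-K\nabla V_1/2$ costs at most $V_1(x)$ on every interval. Hence $\dot y-f(y)\in L^2$, the solution is global, and $V\le V_1$. ∎

### B. Level 1: The Leader and the Disturbance

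With costate $2q$, the leader's Hamiltonian maximized over $\omega$ is

$$H_0=Q_0+\lambda^TG_0\lambda+\nu^TS_0\nu+s\tau^2+2q\cdot(f+p\nu-NG\lambda)+q^TDq.$$

The combination $H_0-sH$ does not contain $\tau$. It is minimized in $\nu$ at $\hat\nu=-(S_0-sS)^{-1}p^T(q-s\lambda)$, and the minimum is

$$L(x,\lambda,q)=Q_0-sQ+2(q-s\lambda)\cdot f+\mathcal B_x(\lambda,q),$$

$$\mathcal B_x(a,b)=a^TM_0a-2a^TM_1b+b^TM_2b.$$

The squared toll required by (2) is $\mathcal T(x,\lambda,q)=-H(x,\lambda,\hat\nu,0)$. Note that

$$\mathcal T(x,0,q)\le-Q(x). \tag{4}$$

Let $\hat H(x,q)=\min_\lambda L(x,\lambda,q)$. For a function $W$, put

$$q^*=\tfrac12\nabla W,\qquad \lambda^*=M_0^{-1}(M_1q^*+sf),\qquad F=f-M_1\lambda^*+M_2q^*.$$

Here $\lambda^*$ is the followers' costate that the leader prefers, and $F$ is the corresponding worst-case vector field.

**(A2)** There is a smooth $W$ with $W(0)=0$ and $\hat H(x,q^*)=0$, and

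$$W\ge c|x|^2,\quad |\nabla W|\le C|x|,\quad \nabla W\cdot F\le-c|x|^2,\quad \hat H(x,0)\ge c|x|^2.$$

Under (A2), $|\lambda^*|+|F|\le C|x|$, and expanding $L$ gives the exact identity

$$L(x,\lambda^*+a,q^*+b)=2b\cdot F+\mathcal B_x(a,b). \tag{5}$$

**Lemma 5.**

(a) Let $V,U\ge0$ be $C^1$ and vanish at $0$. Suppose that $\mathcal T\ge0$ and $L\le0$ at $(x,\nabla V/2,\nabla U/2)$ for all $x$. Then the policy $\pi=(\hat\nu,\sqrt{\mathcal T})$ has response $V$, and $J_\pi\le U$.

(b) Under (A2), every policy satisfies $J_\pi\ge W$.

(c) If $J_\pi$ is finite at one point, then it is locally Lipschitz, and $L(x,\nabla V/2,\nabla J_\pi/2)\le0$ almost everywhere, where $V$ is the response.

*Proof:* (a) The policy makes $H=0$, so Lemma 4 identifies its response. Along closed-loop trajectories, $l_0+\dot U\le H_0=L\le0$. Integration gives the claim.

(b) The function $t\mapsto\hat H(x,tq^*)$ is quadratic. It vanishes at $t=1$ with derivative $\nabla W\cdot F$. So for $0\le t\le1$,

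$$\hat H(x,tq^*)=(1-t)^2\hat H(x,0)-t(1-t)\nabla W\cdot F\ge c(1-t)|x|^2. \tag{6}$$

Fix $x_0$ with $J_\pi(x_0)<\infty$, and fix $t_0\in(0,1)$. Take a smooth, eventually constant $\varphi$ with $0\le\varphi'\le t_0$ and $\varphi(w)=t_0w$ on $[0,W(x_0)]$. Apply the bounded disturbance $\omega=\gamma^{-2}\varphi'(W)h^Tq^*$.

The closed loop is an upper semicontinuous differential inclusion with compact convex values, so it has a maximal solution. Lemma 4 gives $H_0\ge L\ge\hat H$ along it. By (6),

$$\int_0^Tl_0\,dt\ge t_0W(x_0)-\varphi(W(x(T)))+c(1-t_0)\int_0^T|x|^2dt.$$

Finite escape is impossible, since $J_\pi(x_0)<\infty$ bounds the inputs in $L^2$ on bounded intervals. As $\varphi$ is bounded, $x\in L^2(0,\infty)$, and so $\liminf|x(T)|=0$. Thus $J_\pi(x_0)\ge t_0W(x_0)$. Let $t_0\to1$.

(c) Concatenation gives $J_\pi(x(0))\ge\int_0^tl_0+J_\pi(x(t))$. Since $h$ is onto, every segment $x+tv$ is a closed-loop trajectory. The least-norm disturbance that produces it costs $z^TD^{-1}z$, where $z=v-f-p\nu+NG\lambda$. Unit-speed segments give the Lipschitz bound.

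Choose a Borel selection $\lambda$ equal to $\nabla V/2$ wherever that exists. By Fubini's theorem, almost every $x$ is a Lebesgue point of $\lambda$ along the lines $x+tv$ for all rational $v$. At such a point, if $J_\pi$ is differentiable there, divide the inequality by $t$, let $t\to0$, and maximize over $v$. This yields $H_0\le0$ with $q=\nabla J_\pi/2$. Finally, $L\le H_0-sH\le0$. ∎

**Remark 6.** The responses constructed below satisfy $|\nabla V|\le C|x|$, and they are true min-max values for each follower among continuous feedbacks. Indeed, fix the other controls. The follower's Hamiltonian at the costate $t\nabla V$ is concave in $t$ because $G>D$. It is at least $Q$ at $t=0$ and vanishes at $t=1$. This replaces (6), and the arguments of (a) and (b) apply.

### C. The Complete Hierarchical Game

In general $\lambda^*$ cannot be approximated uniformly by gradients. The next lemma shows that it can be approximated *relative to* the gradient of a small function that does not increase along $F$.

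**Lemma 7 (Corrugation).** Assume (A2). For every compact $\Omega$ and $\eta>0$ there are smooth functions $\tilde V$ and $\psi\ge0$, both vanishing at $0$, such that $\tilde V$ has compact support, $\psi\to\infty$ at infinity, $\psi\le\eta$ on $\Omega$, and

$$\nabla\psi\cdot F\le0,\qquad |\nabla\tilde V-2\lambda^*|\le\eta|\nabla\psi|\quad\text{on }\mathbb R^n.$$

*Proof:* See Appendix A. ∎

Define the matrix pencil $M(\kappa)=M_0-2\kappa M_1+\kappa^2M_2$.

**Theorem 8 (Existence).** Assume (A1) and (A2). Suppose that for some constant $\kappa>0$ one has $M(\kappa)\le-cI$ on $\mathbb R^n$, and

$$\mathcal T(x,\lambda^*+\xi,q^*+\kappa\xi)\ge c(|x|^2+|\xi|^2)\quad\text{whenever }\xi\cdot F(x)\le0. \tag{7}$$

Then $J^*=W$, and $\mathcal R(\Omega)=0$ for every compact $\Omega$. The approximating policies can be taken locally Lipschitz.

*Proof:* With the functions of Lemma 7, set

$$V=\tilde V+\psi,\qquad U=W+\kappa\psi,\qquad \xi=\tfrac12\nabla\psi.$$

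Then $\nabla V/2=\lambda^*+\xi+e$ with $|e|\le\eta|\xi|$. For small $\eta$, (5) and (7) give

$$L=2\kappa\,\xi\cdot F+\mathcal B_x(\xi+e,\kappa\xi)\le\xi^TM(\kappa)\xi+C\eta|\xi|^2\le0,$$

$$\mathcal T\ge(c-C\eta)(|x|^2+|\xi|^2),$$

with constants independent of $\eta$. By (4), $V$ has no critical point other than $0$. Since $V\to\infty$ at infinity, $V\ge0$.

Lemma 5 now gives $W\le J_\pi\le W+\kappa\eta$ on $\Omega$. As $\Omega$ and $\eta$ are arbitrary, both conclusions follow. The toll is the square root of a smooth nonnegative function, so it is locally Lipschitz. ∎

**Theorem 9 (Obstruction).** Assume (A1) and (A2). Let $\Omega$ be a compact neighborhood of a point $x_0$ at which the Jacobian of $\lambda^*$ is not symmetric. Then no policy has $J_\pi=W$ on $\Omega$. Moreover,

$$\inf_\pi\sup_\Omega\,(J_\pi-W)>0$$

under either of the following conditions:

(i) At $x_0$, $M_2>0$ and $M(\kappa)>0$ for all real $\kappa$.

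(ii) For some constant $\sigma$, $\mathcal B_x(a,b)\ge c|a-\sigma b|^2$ for all $a,b$ and all $x$ near $x_0$.

*Proof:* Suppose that $E=J_\pi-W\le\varepsilon$ on $\Omega$. Put $a=\nabla V/2-\lambda^*$ and $b=\nabla E/2$. Lemma 5 and (5) give $E\ge0$ and

$$2b\cdot F+\mathcal B_x(a,b)\le0\quad\text{a.e.} \tag{8}$$

If $\varepsilon=0$, then $a^TM_0a\le0$ near $x_0$. So $\lambda^*$ is a gradient there, a contradiction.

Under (i), $\mathcal B_{x_0}$ is positive on nonzero linearly dependent pairs. Apply Lemma 3 to $\mathcal B_{x_0}-2c(|a|^2+|b|^2)$ with $c$ small, and use continuity in $x$. In both cases one obtains, near $x_0$,

$$\mathcal B_x(a,b)+a^TZb\ge c|a-\sigma b|^2$$

with a constant skew-symmetric $Z$. Here $\sigma=0$ in case (i), and $Z=0$ in case (ii).

Let $e=a-\sigma b$. Then (8) gives $c|e|^2\le-b\cdot(2F+Ze)$. Since $e+\lambda^*$ is a gradient, $\operatorname{div}(Ze)=-\operatorname{div}(Z\lambda^*)$ in distributions. Fix a smooth cutoff $\phi$ with small support that equals one near $x_0$. Integration by parts yields

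$$c\|\phi e\|_{L^2}^2\le\tfrac12\int E\,\operatorname{div}\big(\phi^2(2F+Ze)\big)\le C\varepsilon\big(1+\|\phi e\|_{L^2}\big).$$

The curl of $\lambda^*$ is nonzero at $x_0$. Hence there is a smooth divergence-free field $Y$, supported in $\{\phi=1\}$, with $\int Y\cdot\lambda^*\ne0$. Since $\int Y\cdot e=-\int Y\cdot\lambda^*$, the norm $\|\phi e\|_{L^2}$ has a positive lower bound independent of $\pi$. So does $\varepsilon$. ∎

Theorem 9 compares policies with $W$. A conclusion about regret also requires $J^*=W$ in the obstructed regime. This is now established for the class

$$f=Ax,\quad g=h=R=S=I,\quad p=\rho I,\quad R_0=rI,\quad S_0=(s+1)I, \tag{9}$$

with state costs $x^TQx$ and $x^TQ_0x$. Here $M_i=m_iI$, where $d=\gamma^{-2}$ and

$$m_0=Nr+s(2N-1-d)-s^2\rho^2,\qquad m_1=N-s\rho^2,\qquad m_2=d-\rho^2.$$

Put $\kappa=m_0/m_1$, $\mu=m_2-m_1^2/m_0$ and $\hat Q=Q_0-sQ-s^2A^TA/m_0$.

**Theorem 10 (Critical level).** Let $r>\max(N,s)$. There is $C_0=C_0(N,r,s)$ with the following property. Let $A$ be Hurwitz, $Q>0$ and $Q_0\ge C_0(Q+A^TA)$. Then there are $\rho_0>0$ and $\gamma_1>1$ such that, for $|\rho|\le\rho_0$, the equation $m_1^2=m_0m_2$ has exactly one root $\gamma_c$ in $(\gamma_1,\infty)$, and the following hold in the game (9) for all $\gamma>\gamma_1$.

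(a) $J^*(x)=x^TXx$, where $X>0$ is the stabilizing solution of

$$\hat Q+(1-s/\kappa)(A^TX+XA)+\mu X^2=0. \tag{10}$$

The matrix $X$ is analytic in $\gamma$. For each $x$, some policy attains $J^*(x)$.

(b) If $A=A^T$, there is an equilibrium on $\mathbb R^n$.

(c) If $A\ne A^T$ and $\Omega$ is compact with nonempty interior, there is no equilibrium on $\Omega$, and

$$\mathcal R(\Omega)=0\iff\gamma>\gamma_c.$$

For $\rho=0$, the critical level is given by

$$\gamma_c^2=\frac{\beta+\sqrt{\beta^2-4sN^2}}{2N^2},\qquad \beta=Nr+(2N-1)s. \tag{11}$$

*Proof:* See Appendix B. ∎

**Remark 11.** The level $\gamma_c$ is not the usual $H_\infty$ breakdown level, because the value is finite and analytic across it.

The value is also not the centralized one. By (7), the preferred controls with the toll switched off give $H_0\le-c|x|^2$. A centralized controller therefore achieves at most $(1-\varepsilon)W$ for some $\varepsilon>0$.

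## V. Example

In (9), take $n=2$, $N=1$, $\rho=0$, $r=3/2$, $s=1$ and

$$A=\begin{pmatrix}-1&-b\\ b&-1\end{pmatrix},\qquad Q=I,\qquad Q_0=q_0I,\qquad q_0\ge C_0(2+b^2).$$

Then $\gamma_c=\sqrt2$ and $J^*=X_b|x|^2$, where $X_b$ is the stabilizing root of

$$\Pi_b(X)=q_0-1-\frac{1+b^2}{m_0}-2\Big(1-\frac1{m_0}\Big)X+\mu X^2.$$

Choose $\gamma_1$ to serve both $b$ and $0$. On the closed unit disc $\Omega$, the regret over all policies is exactly

$$\mathcal R(\Omega)=\begin{cases}0,&\gamma>\sqrt2,\\ X_0-X_b,&\gamma_1<\gamma\le\sqrt2.\end{cases}$$

Only the second case, in which $\mu\ge0$, needs proof. For $b=0$, the equilibrium pair $(V,U)$ in Step 3 of Appendix B is radial. For radial functions, $L$ and $\mathcal T$ do not depend on $b$. The same policy therefore gives $J_\pi\le X_0|x|^2$ for every $b$.

Conversely, let $J_\pi$ be finite. Inequality (8) reads

$$\nabla E\cdot F+m_0|e|^2+\tfrac\mu4|\nabla E|^2\le0,\qquad e=\tfrac12\nabla(V-E/\kappa)-\lambda^*.$$

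Let $\bar E(t)$ be the mean of $E$ on the circle of radius $t$, and put $y=\bar E'(t)/(2t)$. On that circle, $F$ has radial component $t\,\Pi_b'(X_b)/2$ and constant tangential component. The tangential component of $e$ has mean $-bt/m_0$. Averaging and Jensen's inequality give, for almost every $t$,

$$0\ge\Pi_b'(X_b)y+b^2/m_0+\mu y^2=\Pi_0(X_b+y).$$

Since $X_0$ is the smallest root of $\Pi_0$, it follows that $y\ge X_0-X_b$. Integration gives $\bar E(1)\ge X_0-X_b$, as required.

At $\gamma=\sqrt2$ one has $m_0=2$ and $\mu=0$. **The regret thus jumps from $0$ to $b^2/2$, while the value stays analytic.**

## VI. Conclusion

In the linear-quadratic class of Theorem 10, an exact equilibrium exists precisely when the leader's preferred costate is a gradient. Otherwise, oscillating policies make the loss arbitrarily small precisely when $\gamma>\gamma_c$. For $\gamma_1<\gamma\le\gamma_c$, no continuous stationary feedback removes the loss, so enlarging a neural approximator cannot remove it either.

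The range $\gamma\le\gamma_1$, pencils covered by neither Theorem 8 nor Theorem 9, leaders without a toll, and underactuated or nonidentical followers are not settled here.

## Appendix A: Proof of Lemma 7

**Step 1: Flow coordinates.** There is a constant $C_1$ such that

$$|v|+|t||x|\le C_1|v+t\nabla W(x)|\quad\text{for }v\perp F(x),\ t\in\mathbb R. \tag{12}$$

To see this, take the inner product with $F$ and use (A2) to bound $|t||x|$. The triangle inequality then bounds $|v|$.

Fix $w_2>0$ with $\Omega\subset\{W\le w_2\}$. Let $w_1\in(0,w_2/3)$, to be chosen in Step 3. Put

$$\Sigma=\{W=w_1\},\qquad \mathcal A=\{w_1\le W\le w_2+2\}.$$

Every nonzero orbit of $F$ meets $\Sigma$ exactly once, transversally. Let $\theta(x)\in\Sigma\subset\mathbb R^n$ be the meeting point. The map $\theta$ is smooth on $\mathbb R^n\setminus\{0\}$, and the gradients $\nabla\theta_1,\dots,\nabla\theta_n$ span $F^\perp$.

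Define $\bar V$ by $\nabla\bar V\cdot F=2\lambda^*\cdot F$ and $\bar V|_\Sigma=0$. Since $|\lambda^*\cdot F|\le C|\nabla W\cdot F|$,

$$|\bar V|\le C|W-w_1|, \tag{13}$$

with $C$ independent of $w_1$. As $\theta$ has constant rank, there are smooth functions $a_i$ with

$$2\lambda^*-\nabla\bar V=\sum_ia_i\nabla\theta_i.$$

**Step 2: Corrugation on $\mathcal A$.** The claim is that for each $\delta>0$ there are smooth $\chi,\psi_0$ satisfying, on $\mathcal A$,

$$|\chi|\le\delta,\quad 0\le\psi_0\le\delta,\quad \nabla\psi_0\cdot F=0,\quad |\nabla(\bar V+\chi)-2\lambda^*|\le\delta(1+|\nabla\psi_0|). \tag{14}$$

Fix a mesh $\Delta>0$. By Sard's theorem there is $y\in\mathbb R^n$ such that, for every nonempty index set $I$, all points of $y_I+\Delta\mathbb Z^I$ are regular values of $(\theta_i)_{i\in I}$.

By compactness there is then $\Delta'\in(0,\Delta/2)$ with the following property. At each $x\in\mathcal A$, the gradients $\nabla\theta_i$ for which $\theta_i(x)$ is within $\Delta'$ of $y_i+\Delta\mathbb Z$ are linearly independent, uniformly in $x$.

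Take smooth staircase functions $\sigma_i$ with $|\sigma_i(t)-t|\le\Delta$ that are locally constant outside the $\Delta'$-neighborhood of $y_i+\Delta\mathbb Z$. The functions $\beta_i=\sigma_i(\theta_i)$ satisfy

$$\sum_i|t_i||\nabla\beta_i|\le C_\Delta\Big|\sum_it_i\nabla\beta_i\Big|\quad\text{on }\mathcal A,\text{ for all }t\in\mathbb R^n. \tag{15}$$

For a large frequency $k$, set

$$\hat\theta_i=\beta_i-\frac{\sin2k\beta_i}{2k},\qquad \chi=\sum_ia_i(\theta_i-\hat\theta_i),\qquad \psi_0=\frac1{\sqrt k}\sum_i(1-\cos k\beta_i).$$

Then

$$\nabla\hat\theta_i=2\sin^2(k\beta_i)\nabla\beta_i,\qquad \nabla\psi_0=\sqrt k\sum_i\sin(k\beta_i)\nabla\beta_i.$$

By (15), $\sum_i|\nabla\hat\theta_i|\le2C_\Delta k^{-1/2}|\nabla\psi_0|$. Also $|\theta_i-\hat\theta_i|\le\Delta+1/(2k)$, and

$$\nabla(\bar V+\chi)-2\lambda^*=\sum_i(\theta_i-\hat\theta_i)\nabla a_i-\sum_ia_i\nabla\hat\theta_i.$$

Choosing first $\Delta$ small and then $k$ large proves (14).

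**Step 3: Extension to $\mathbb R^n$.** Take a smooth $\zeta$ with values in $[0,1]$, supported in $(w_1,w_2+2)$ and equal to one on $[2w_1,w_2+1]$. Arrange that $|\zeta'|\le2/w_1$ on $[w_1,2w_1]$. Below, $\zeta$ and $\zeta'$ are evaluated at $W$. Put

$$e_0=\zeta'\bar V\nabla W-2(1-\zeta)\lambda^*.$$

This field vanishes on $\{2w_1\le W\le w_2+1\}$, and $|e_0|/|x|$ is bounded. By (13), the bound on $\{W\le2w_1\}$ is independent of $w_1$.

Hence, for small $w_1$, there is a smooth $\varphi$ with $\varphi(0)=0$ and $\varphi'$ between two positive constants, such that

$$\varphi'(W)|x|\ge\frac{4C_1}\eta|e_0|,\qquad \varphi(w_2)\le\frac\eta2.$$

Indeed, $\varphi'$ can be bounded independently of $w_1$ on $[0,3w_1]$, small on $[3w_1,w_2]$, and a large constant beyond $w_2+1$. Fix $w_1$ and $\varphi$, and define

$$\tilde V=\zeta\,(\bar V+\chi),\qquad \psi=\zeta\psi_0+\varphi(W).$$

For small $\delta$, one has $\psi\le\eta$ on $\Omega$ and

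$$\nabla\psi=\zeta\nabla\psi_0+t\nabla W,\qquad t=\varphi'+\zeta'\psi_0\ge\varphi'/2.$$

Thus $\nabla\psi\cdot F\le0$, and (12) gives

$$C_1|\nabla\psi|\ge\zeta|\nabla\psi_0|+\tfrac12\varphi'|x|. \tag{16}$$

Finally,

$$\nabla\tilde V-2\lambda^*=e_0+\zeta\big(\nabla(\bar V+\chi)-2\lambda^*\big)+\zeta'\chi\nabla W.$$

By (16), $|e_0|\le\frac\eta2|\nabla\psi|$. The other two terms are supported in $\mathcal A$, where $\varphi'|x|$ is bounded below. By (14) and (16), their sum has norm at most $\frac\eta2|\nabla\psi|$ for small $\delta$. ∎

## Appendix B: Proof of Theorem 10

In the class (9),

$$\mathcal B(a,b)=m_0|a-b/\kappa|^2+\mu|b|^2,\qquad M(\kappa)=\mu\kappa^2I. \tag{17}$$

For $W=x^TXx$, the equation $\hat H(x,q^*)=0$ is (10). Moreover $\lambda^*=\Lambda x$ and $F=Bx$, where

$$\Lambda=\frac X\kappa+\frac s{m_0}A,\qquad B=\Big(1-\frac s\kappa\Big)A+\mu X,\qquad XB+B^TX=-\hat Q+\mu X^2. \tag{18}$$

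**Step 1: The Riccati equation.** First let $\rho=0$. The function $m_0\mu=d(\beta-sd)-N^2$ is concave in $d$. It is negative at $0$, and positive at $1$ because $r>N$. It therefore has exactly one zero $d_c\in(0,1)$, which is simple. This gives (11).

For $d\in[0,d_c]$ one has $\kappa>r>\max(N,s)$ and $0\le-\mu\le N/\kappa<1$. For large $C_0$, also $\hat Q>0$. Thus (10) is a standard regulator Riccati equation if $\mu<0$, and a Lyapunov equation with Hurwitz matrix if $\mu=0$. It has a solution $X>0$, and $XB+B^TX<0$ by (18).

The linearization of (10) is the Lyapunov operator of $B$, which is invertible. By the implicit function theorem and uniqueness of stabilizing solutions, $X$ extends analytically to a neighborhood of $[0,d_c]\times\{0\}$ in the $(d,\rho)$ plane. On a smaller neighborhood, (A2) holds, as does (A1) when $d>0$.

**Step 2: The margin in the toll.** Again let $\rho=0$ and $d\in[0,d_c]$. Write $k_0=2N-1-d$, so that

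$$\mathcal T=k_0|\lambda|^2-2\lambda\cdot f-x^TQx.$$

By (18), $|F|^2\le2|f|^2-2\mu|q^*|^2$. Consequently

$$-2\kappa\lambda^*\cdot F=x^T\hat Qx-\mu|q^*|^2-\tfrac{2s}Nf\cdot F\ge x^T\hat Qx+\tfrac14|F|^2-(1+4s^2)|f|^2.$$

Let $\lambda\cdot F\le\lambda^*\cdot F$ and $t=k_0/(8\kappa)$. Completing the square gives

$$\begin{aligned}\mathcal T&\ge-2t\lambda\cdot F-\frac{|f-tF|^2}{k_0}-x^TQx\\ &\ge\frac{k_0}{8\kappa^2}\Big(x^T\hat Qx-(1+4s^2)|f|^2\Big)-\frac2{k_0}|f|^2-x^TQx.\end{aligned}$$

Since $k_0\ge1-d_c$ and $\kappa\le r+2s$, this is positive for $x\ne0$ once $C_0(N,r,s)$ is large. Also $\mathcal T>0$ when $x=0$ and $\lambda\ne0$.

Homogeneity in $(x,\xi)$ and compactness now give $c_1>0$ and a parameter rectangle $[0,d_1]\times[-\rho_0,\rho_0]$, with $d_c<d_1<1$, on which

$$\xi\cdot F\le c_1|x|^2\ \Longrightarrow\ \mathcal T(x,\lambda^*+\xi,q^*+\kappa\xi)\ge c_1(|x|^2+|\xi|^2). \tag{19}$$

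By (4), $\xi=-\lambda^*$ violates the premise for $x\ne0$. Hence $\lambda^*\cdot F<-c_1|x|^2$. Integrating along the stable flow of $F$ shows that, for $V\in C^1$ with $V(0)=0$,

$$(\tfrac12\nabla V-\lambda^*)\cdot F\le c_1|x|^2\text{ on }\mathbb R^n\ \Longrightarrow\ V\ge0. \tag{20}$$

**Step 3: Symmetric drift.** If $A=A^T$, then $\Lambda$ is symmetric. By (5), (19) and (20), Lemma 5 applies to $V=x^T\Lambda x$ and $U=W$. This proves (b).

**Step 4: Functions adapted to one orbit.** Fix $x_0\ne0$. All constants below are uniform in $x_0$ and over the parameter rectangle.

Let $\|x\|^2=x^TXx$. Parametrize the complete orbit of $x_0$ under $B$ as $z(t)$, $t>0$, with $\|z(t)\|=t$, and put $z(0)=0$. Then

$$Bz=vz',\qquad v(t)=z^TXBz/t\in[-Ct,-ct].$$

It follows that $|z'|\le C$, and then $|v'|\le C$. Let $\Gamma=z([0,\infty))$, and let $\delta(x)$ be the distance to $\Gamma$ in the norm $\|\cdot\|$. A nearest point $z(t_1)$ satisfies $|t_1-\|x\||\le\delta$, so $|x-z(\|x\|)|\le C\delta$.

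With $\Lambda_a=(\Lambda-\Lambda^T)/2$, define

$$\tilde V(x)=x^T\Lambda x+2x^T\Lambda_az(\|x\|)-2\int_0^{\|x\|}z^T\Lambda_az'\,dt.$$

This function is $C^1$. With $z,z'$ evaluated at $\|x\|$,

$$e:=\tfrac12\nabla\tilde V-\lambda^*=\Lambda_a(z-x)+\big((x-z)^T\Lambda_az'\big)\nabla\|x\|,\qquad |e|\le C\delta. \tag{21}$$

Next let $\phi(y)=\|y\|^{-j-1}$ for an integer $j\ge1$. For $x\notin\Gamma$, put

$$\mathcal I(x)=\int_0^\infty\phi(x-z(t))\,dt.$$

Split $Bx=B(x-z)+vz'$ and integrate the second contribution by parts. The boundary terms vanish, so

$$\nabla\mathcal I\cdot Bx=\int_0^\infty\big[\nabla\phi(x-z)\cdot B(x-z)+v'\phi(x-z)\big]dt\ge\big(c(j+1)-C\big)\mathcal I.$$

Here $c,C$ do not depend on $j$. Fix $j$ so that the last coefficient is at least one.

One has $\|x-z(t)\|\ge\max(\delta,|t-\|x\||)$ for all $t$, and $\|x-z(t)\|\le C\delta$ on $[t_1,t_1+\delta]$. Therefore $c\delta^{-j}\le\mathcal I\le C\delta^{-j}$ and $|\nabla\mathcal I|\le C\mathcal I/\delta$. The function $\Phi=\mathcal I^{-2/j}$, extended by zero on $\Gamma$, is thus $C^1$ and satisfies

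$$\Phi\ge0,\qquad |\nabla\Phi|\le C\delta,\qquad \nabla\Phi\cdot F\le-c\delta^2. \tag{22}$$

**Step 5: Attainment at $x_0$.** For a large constant $\Theta$, set

$$V=\tilde V+\Theta\Phi,\qquad U=W+\kappa\Theta\Phi,\qquad \xi=e+\tfrac\Theta2\nabla\Phi.$$

Then $\nabla V/2=\lambda^*+\xi$ and $\nabla U/2=q^*+\kappa\xi-\kappa e$. From (5), (17), (21) and (22),

$$L\le\big(-c\Theta+C+C\Theta^2\max(\mu,0)\big)\delta^2,$$

$$\xi\cdot F\le-c\Theta\delta^2+C\delta|x|\le\frac C\Theta|x|^2.$$

Fix $\Theta$ so large that $\xi\cdot F\le c_1|x|^2$ and $-c\Theta+C\le-1$. Then decrease $d_1-d_c$ and $\rho_0$ until $\max(\mu,0)$ is small enough to give $L\le0$. By (20), $V\ge0$.

The last argument of $\mathcal T$ enters only through terms with the factor $\rho^2$. Since $|e|\le C|x|$, (19) gives

$$\mathcal T(x,\tfrac12\nabla V,\tfrac12\nabla U)\ge(c_1-C\rho^2)(|x|^2+|\xi|^2)\ge0$$

for small $\rho_0$. Lemma 5 yields a policy with $W\le J_\pi\le U$. Since $U=W$ on $\Gamma$, which contains $x_0$ and $0$, part (a) follows.

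**Step 6: The threshold.** Put $\gamma_1=d_1^{-1/2}$. After a last decrease of $\rho_0$, the simple zero of $\mu$ persists in $(0,d_1)$ and is its only zero there. So $\mu<0$ exactly when $\gamma>\gamma_c$.

If $A\ne A^T$, then $\Lambda$ is not symmetric. By (a) and Theorem 9, there is no equilibrium on $\Omega$. If $\mu<0$, then (17) and (19) verify the hypotheses of Theorem 8, so $\mathcal R(\Omega)=0$. If $\mu\ge0$, then (17) verifies condition (ii) of Theorem 9 with $\sigma=1/\kappa$, so $\mathcal R(\Omega)>0$. ∎
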